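# SUBLINEAR TIME CONSTRUCTION OF AN APPROXIMATE METRIC $k$-NEAREST NEIGHBOR GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ points of a metric space whose distances are available through an oracle. Among the directed graphs on these points with outdegree $k$, the $k$-nearest neighbor ($k$-NN) graph has the smallest cost, meaning total edge length. Czumaj and Sohler showed that this cost can be estimated within a factor $1+\varepsilon$ from $\widetilde O_\varepsilon(n^2/k)$ distances. We ask how good a *graph* can be built from so few distances.

We first show that $O(n^2\log(k+1)/k)$ queries suffice to build a graph whose expected cost is at most twice the optimum, and that a further $O(\delta n^2)$ queries improve the ratio to $2-\delta$. We then require the neighbor list of every single vertex to be approximately optimal. Here ratio exactly $2$ is achievable with $\widetilde O(n^2/\sqrt k+nk)$ queries.

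Both results are optimal up to logarithmic factors. Every finite ratio needs $\Omega(n^2/k)$ queries, ratio $2-\delta$ needs $\Omega(\delta n^2)$, and ratio $2$ at every vertex needs $\Omega(n^2/\sqrt k+nk)$. More generally, we determine the query complexity of the first problem for all ratios, and of the second for all ratios up to $5/2$.

**Key words.** sublinear algorithms, query complexity, nearest neighbor graphs, metric spaces

## 1. Introduction.

Many methods for clustering, manifold learning and similarity search begin by linking each data point to its $k$ nearest neighbors. If the distance function is a black box, computing this graph exactly takes quadratically many evaluations. Practitioners therefore use heuristics such as NN-Descent [5], which have no guarantee in general metric spaces.

Czumaj and Sohler [3] cast the task as an optimization problem. Given an $n$-point metric space $(X,d)$, choose for every $v\in X$ a list $L(v)$ of $k$ other points. The lists form a directed graph $H$, and we put

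$$\mathrm{cost}_H(v)=\sum_{u\in L(v)}d(v,u),\qquad \mathrm{cost}(H)=\sum_{v\in X}\mathrm{cost}_H(v).$$

The $k$-NN graph $G$ minimizes all these quantities. It is proved in [3] that estimating the number $\mathrm{cost}(G)$ within a factor $1+\varepsilon$ takes $\widetilde\Theta_\varepsilon(n^2/k)$ queries. Construction is set aside there, with the remark that an approximate graph already needs quadratically many queries.

That remark is correct for constant $k$, and for any fixed ratio below $2$. It does not hold in general. If one samples $\widetilde O_\varepsilon(n/k)$ points, computes their lists exactly, and lets every vertex copy the list of its nearest sample, the triangle inequality gives ratio $3+\varepsilon$. We regard this as folklore, and we know of no better subquadratic guarantee for general metrics. This paper determines the best ratio obtainable from a given number of queries.

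**1.1. Our results.** An algorithm has *total ratio* $\alpha$ if $\mathrm{cost}(H)\le\alpha\,\mathrm{cost}(G)$. It has *pointwise ratio* $\alpha$ if $\mathrm{cost}_H(v)\le\alpha\,\mathrm{cost}_G(v)$ for all $v$. Either requirement may be imposed on the expected costs, or may be asked to hold with probability at least $2/3$. Our lower bounds apply to both versions.

Our first algorithm builds a $2$-approximate graph within the query bound that [3] uses to estimate the cost.

THEOREM 1.1. *For every $0\le\delta\le1$, algorithm* CopyLists *with a suitable parameter returns a graph $H$ with*

$$\mathbf E[\mathrm{cost}(H)]\le(2-\delta)\,\mathrm{cost}(G).$$

*It makes $O\big(\delta n^2+\frac{n^2\log(k+1)}{k}\big)$ queries in expectation, and its expected running time is this bound plus $O(nk)$. For $0<\varepsilon\le1$, with $O\big(\frac{n^2\log n}{\varepsilon k}\big)$ expected queries it has total ratio $2+\varepsilon$ with probability at least $1-1/n$.*

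A bound on the total cost says little about dense regions, whose lists are cheap. The pointwise requirement protects them too. Its complexity is governed by the function

$$\varphi_k(\alpha)=\begin{cases}2-\alpha&\text{if }\alpha\le 2-1/\sqrt k,\\[2pt] 1/\sqrt k&\text{if }|\alpha-2|\le1/\sqrt k,\\[2pt] \dfrac1{(\alpha-2)k}&\text{if }\alpha\ge2+1/\sqrt k.\end{cases}$$

THEOREM 1.2. *Let $1\le\alpha\le5/2$. With probability at least $1-1/n$, algorithm* PointwiseLists *with suitable parameters makes $\widetilde O(\varphi_k(\alpha)n^2+nk)$ queries, runs in time $\widetilde O(\varphi_k(\alpha)n^2+nk^2)$, and returns a graph $H$ with $\mathrm{cost}_H(v)\le\alpha\,\mathrm{cost}_G(v)$ for all $v\in X$.*

Neither query bound can be improved by more than logarithmic factors.

THEOREM 1.3. *Let $k\le n/1000$ and $\alpha\ge1$. Every algorithm with total ratio $\alpha$ makes $\Omega(n^2\max\{1/k,\,2-\alpha\})$ expected queries on some input.*

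THEOREM 1.4. *Let $k\le n/1000$ and $1\le\alpha\le5/2$. Every algorithm with pointwise ratio $\alpha$ makes $\Omega(\varphi_k(\alpha)n^2+nk)$ expected queries on some input.*

Up to logarithmic factors, and with the total ratio taken in expectation, the query complexities are as follows.

| ratio | total | pointwise |
|---|---|---|
| $2-\delta$, for $\delta\ge1/\sqrt k$ | $\delta n^2$ | $\delta n^2+nk$ |
| $2$ | $n^2/k$ | $n^2/\sqrt k+nk$ |
| $2+\varepsilon$, for $1/\sqrt k\le\varepsilon\le1/2$ | $n^2/k$ | $n^2/(\varepsilon k)+nk$ |

Thus $2$ is the threshold for subquadratic construction. At the threshold itself the two problems differ by a factor of about $\sqrt k$ or more.

Since the output has size $nk$, the running time in Theorem 1.1 is also near-optimal. The same holds for Theorem 1.2 when $k\le n^{1/3}$. For larger $k$ we claim optimality only for its number of queries.

**1.2. Our techniques.** Let $f(v)$ be the average distance from $v$ to its $k$ nearest neighbors.

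**1.2.1. Total cost.** If $v$ copies the list of $c$, its average edge length is at most $d(v,c)+f(c)$. This can be close to $3f(v)$ for every $c\ne v$, as at the center of a star with $k$ leaves. We prove that such losses are always repaid at other vertices: if each $v$ averages $d(v,c)+f(c)$ over its best $\lfloor k/3\rfloor$ choices of $c$, the averages sum to at most $2\sum_v f(v)$. A sparse random sample is likely to contain one of these choices.

**1.2.2. Pointwise cost.** The main step is a recall guarantee that holds in every metric. With $\widetilde O(n^2/m+nk)$ queries, we make every list contain all but $m$ of the points that lie within half of its radius.

For each point $b$ we use random pivots to select $2k$ candidates with the smallest triangle-inequality lower bound on their distance to $b$. Suppose that $b$ is missing from the list of $a$. If $a$ is a candidate, the pair is discovered. If not, then typically $k$ of the candidates lie within $2d(a,b)$ of $a$, and they shrink the radius of its list. So the false positives of the filter are as useful as its true positives.

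**1.2.3. Lower bounds.** The bound $\Omega(\delta n^2)$ comes from a random bipartite metric. For $\Omega(n^2/\sqrt k)$ we form groups of about $\sqrt k$ vertices and give each group $\Theta(\sqrt k)$ hidden, unusually close neighbors. These lower the optimum just enough that a group must either find them or find about $k$ ordinary short edges. Both options cost $\Omega(n)$ queries per group.

**1.3. Further related work.** Indyk [9] developed sublinear algorithms for many problems in the distance oracle model. Routing through a nearby random sample at the price of a factor $3$ is familiar from distance oracles [15], and bipartite graph metrics are the usual obstruction to doing better.

Har-Peled and Kumar [8] summarize $k$-nearest neighbor distances in Euclidean space using $\widetilde O(n/k)$ space. Gardner and Sheehy [6] give constant-factor summaries in general metrics. The expression $\min_c(d(v,c)+f(c))$ is an exponent-one version of the power distance with which Buchet, Chazal, Oudot and Sheehy [2] approximate the distance to a measure, pointwise and within a constant factor.

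Our pivot lower bound is the one used in LAESA [12]. Paredes et al. [14] study metric indexing for $k$-NN graph construction experimentally. Provably fast constructions are known under bounded growth [4, 10]. Baron and Darling [1] analyze variants of NN-Descent, proving success for one random geometric model and failure for generic rankings. For the different problem of finding sparse navigable graphs, even weak approximations need quadratically many queries [11].

## 2. Preliminaries.

**2.1. Model of computation.** A query names two points and returns their distance in constant time. Ties are broken by the indices of the points. We assume that $n$ exceeds a suitable constant, since otherwise all distances can be queried. The notation $\widetilde O$ hides factors polylogarithmic in $n$, and $x_+=\max\{x,0\}$.

Let $r_1(v)\le\dots\le r_{n-1}(v)$ be the distances from $v$ to the other points, and let $N(v)$ be the set of its $k$ nearest neighbors. Then $\mathrm{cost}_G(v)=\sum_{i\le k}r_i(v)=kf(v)$. To *scan* a point $c$ is to query all distances from $c$. This yields $N(c)$ and $f(c)$ in time $O(n)$.

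We use two Chernoff bounds for a sum $Z$ of independent $[0,1]$-valued variables. If $\mathbf E[Z]\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$. If $\mathbf E[Z]\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$.

**2.2. Copying a list.** Let $L_c(v)$ consist of the $k$ points of $(N(c)\cup\{c\})\setminus\{v\}$ that are closest to $c$. In particular $L_v(v)=N(v)$. Put

$$g(v,c)=d(v,c)+f(c).$$

LEMMA 2.1. *For all $v,c\in X$,*

$$\frac1k\sum_{u\in L_c(v)}d(v,u)\le g(v,c)\le f(v)+2d(v,c).$$

*Moreover, for $i\le k$, the $i$th smallest distance from $v$ to a point of $L_c(v)$ is at most $r_i(v)+2d(v,c)$.*

*Proof.* At least $i$ points of $L_c(v)$ lie within $r_i(c)$ of $c$, and hence within $d(v,c)+r_i(c)$ of $v$. Also $r_i(c)\le d(v,c)+r_i(v)$, because the ball of this radius around $c$ contains $v$ and its $i$ nearest neighbors. Together these facts give the last claim. Averaging each of them over $i\le k$ gives the two displayed inequalities. ∎

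## 3. A $2$-approximate graph with $O\big(\frac{n^2\log(k+1)}{k}\big)$ queries.

The algorithm scans a random set of points, and each vertex copies the list with the best upper bound $g$. It also scans a small deterministic set $S_0$. Without this set an unlucky sample could cause unbounded cost and ruin the expectation.

> **CopyLists**$(n,k,p)$
> {Builds a graph of small total cost; cf. Theorem 1.1}
> 1. Compute the set $S_0$ of Lemma 3.2.
> 2. Let $R$ contain each point independently with probability $p$.
> 3. Scan every point of $S=S_0\cup R$.
> 4. For each $v\in X$, choose $c\in S$ minimizing $g(v,c)$ and output $L(v)=L_c(v)$.

**3.1. An averaging inequality.** Let $k\ge3$ and $j=\lfloor k/3\rfloor$, so that $j\ge k/5$. Let $J(v)$ consist of the $j$ points $c\ne v$ with the smallest values of $g(v,c)$, and let $\bar g(v)$ be the average of these values.

LEMMA 3.1. $\displaystyle\sum_{v\in X}\bar g(v)\le2\sum_{v\in X}f(v)$.

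*Proof.* Define

$$\gamma(v)=\max_{c\in J(v)}g(v,c),\qquad e(v)=\gamma(v)-2f(v),\qquad T(v,c)=(\gamma(v)-g(v,c))_+ .$$

By the choice of $J(v)$,

$$\sum_{c\ne v}T(v,c)=j\,(\gamma(v)-\bar g(v)).\tag{3.1}$$

We claim that whenever $e(v)>0$ and $c\in N(v)$,

$$e(v)+2\big(f(v)-d(v,c)\big)\le2T(v,c)+T(c,v)+(-e(c))_+\cdot\mathbb 1[v\in N(c)].\tag{3.2}$$

Write $x=f(v)-d(v,c)$ and $\Delta=f(c)-f(v)$. The definitions give

$$T(v,c)\ge e(v)+x-\Delta,\qquad T(c,v)\ge e(c)+x+2\Delta.$$

All terms on the right of (3.2) are nonnegative, and one of the following cases applies.

- If $\Delta\le0$, then $2T(v,c)\ge2e(v)+2x\ge e(v)+2x$.
- If $v\notin N(c)$, then $f(c)\le r_k(c)\le d(v,c)$. This means $\Delta\le-x$, and so $T(v,c)\ge e(v)+2x$.
- If $\Delta>0$ and $v\in N(c)$, then $T(v,c)+T(c,v)+(-e(c))_+\ge e(v)+2x+\Delta$.

This proves (3.2).

Now sum (3.2) over all $v$ with $e(v)>0$ and all $c\in N(v)$. For each $v$, the terms $f(v)-d(v,c)$ sum to zero. Each value of $T$ receives a total coefficient of at most $3$, and each $(-e(c))_+$ occurs at most $k$ times. Hence

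$$k\sum_v(e(v))_+\le3\sum_v\sum_{c\ne v}T(v,c)+k\sum_c(-e(c))_+ .$$

By (3.1) and $3j\le k$, we obtain $\sum_v e(v)\le\sum_v(\gamma(v)-\bar g(v))$. Substituting $e(v)=\gamma(v)-2f(v)$ finishes the proof. ∎

**3.2. A deterministic safeguard.** A very crude guarantee for $S_0$ is enough. The next lemma is proved in Appendix A.

LEMMA 3.2. *In time $O(n^2\log(k+1)/k)$ one can deterministically find a set $S_0$ of $O(n\log(k+1)/k)$ points such that every $v\in X$ is within distance $k^2r_k(v)$ of $S_0$.*

Since $r_k(v)\le kf(v)$, Lemma 2.1 gives

$$\min_{c\in S_0}g(v,c)\le3k^3f(v).\tag{3.3}$$

**3.3. Proof of Theorem 1.1.** The expected number of queries is $O(pn^2+n^2\log(k+1)/k)$. The remaining work is proportional to this, plus $O(nk)$ for the output. If $p=1$ the output is exact, so we analyze only $p<1$. For both choices of $p$ below, this forces $k\ge3$.

Put $z(v)=\min_{c\in S}g(v,c)$. By Lemma 2.1, $\mathrm{cost}(H)\le k\sum_v z(v)$.

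For the first claim take $p=\min\{1,\max\{2\delta,\,20\ln(k+1)/k\}\}$, and fix $v$. With probability $p$ we have $v\in R$, and then $z(v)\le f(v)$. This event is independent of $R\cap J(v)$.

If $R\cap J(v)$ is nonempty, then $z(v)$ is at most the average of $g(v,\cdot)$ over this set. By symmetry, that average has conditional expectation $\bar g(v)$. The set is empty with probability $(1-p)^j\le e^{-pk/5}\le k^{-4}$, and in that case we use (3.3). Therefore

$$\mathbf E[z(v)]\le pf(v)+(1-p)\bar g(v)+\frac3k f(v).$$

Sum over $v$, and apply Lemma 3.1 and $3/k\le p/2$. This yields

$$\mathbf E[\mathrm{cost}(H)]\le(2-p/2)\,\mathrm{cost}(G)\le(2-\delta)\,\mathrm{cost}(G).$$

For the second claim take $p=\min\{1,30\ln n/(\varepsilon k)\}$. By Markov's inequality, at least $\varepsilon j/3\ge\varepsilon k/15$ points $c\in J(v)$ satisfy $g(v,c)\le(1+\varepsilon/2)\bar g(v)$. The set $R$ misses all of them with probability at most $n^{-2}$. A union bound over $v$ and Lemma 3.1 complete the proof. ∎

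## 4. Approximating every list with $\widetilde O(\varphi_k(\alpha)n^2+nk)$ queries.

In this section the algorithm maintains a list $L(v)$ for every vertex. To *update* the lists is to replace each $L(v)$ by the $k$ closest other points whose distance to $v$ has been queried. Put $h=\lceil100\ln n\rceil$. The parameters $m$ and $p$ are real numbers with $0<m\le k$ and $p\ge8h/m$.

> **PointwiseLists**$(n,k,m,p)$
> {Achieves pointwise ratio $2-p/2+16m/k$ when $p<1$; cf. Lemma 4.4}
> 1. If $p\ge1$, query all distances and return $G$.
> 2. Query each pair of points independently with probability $p$.
> 3. Scan $\lceil hn/k\rceil$ independent uniformly random points. For each $v$, let $c$ be the nearest of them, and query the distances from $v$ to $L_c(v)$.
> 4. Update the lists, run Refine$(n,k,m)$, and return the lists.

Sections 4.1 and 4.2 describe and analyze Refine. Section 4.3 turns its guarantee into a cost bound. Until Section 4.4 we assume $p<1$.

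**4.1. Missing points and algorithm Refine.** Let $U(a)=\max_{u\in L(a)}d(a,u)$ be the radius of the list of $a$. The set of points *missing* at $a$ is

$$M(a)=\{b\ne a:\ d(a,b)<U(a)/2,\ b\notin L(a)\}.$$

One query decides whether $b\in M(a)$. Updates never increase $U(a)$, and a point evicted from $L(a)$ is at distance at least the new radius. So $M(a)$ can only shrink. Once $d(a,b)$ has been queried and the lists have been updated, $b$ is not missing at $a$.

Refine works in rounds. The lists, and hence $U$ and $M$, change only at the end of a round.

> **Refine**$(n,k,m)$
> {Leaves at most $m$ points missing at each vertex; cf. Lemma 4.1}
>
> Set $A=X$ and $s=\lceil32hn/m\rceil$. Repeat the following round $4h$ times, stopping if $A$ becomes empty.
> 1. Each $a\in A$ queries $s$ independent uniform points of $X$. If fewer than $sm/(2n)$ of these draws lie in $M(a)$, remove $a$ from $A$ permanently. Otherwise let $\beta(a)$ be the first draw in $M(a)$.
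> 2. Draw $s$ independent uniform *pivots* from $A$ and scan them.
> 3. For each $b\in X$, if $b$ is missing at fewer than $h$ of the pivot draws, set $C(b)=\emptyset$. Otherwise:
>    - Let $P(b)$ be the first $h$ such draws, and let $\pi(b)$ be the one farthest from $b$.
>    - Let $K(b)=\{z\in A:\ d(\pi(b),z)<U(\pi(b))\}$.
>    - Let $C(b)$ consist of the $2k$ points $z\in K(b)$ with the smallest values of $\ell(b,z)=\max_{a\in P(b)}\big(d(a,z)-d(a,b)\big)$, or all of $K(b)$ if it has fewer points.
> 4. Query the distances from each $b\in X$ to $C(b)$, and from each $a\in A$ to $C(\beta(a))$. Update the lists.

Step 3 needs no queries beyond the scans. By the triangle inequality, $\ell(b,z)\le d(b,z)$.

LEMMA 4.1. Refine *makes $O\big((\frac{n^2\log n}{m}+nk)\log n\big)$ queries. With probability at least $1-n^{-2}$, it ends with $|M(v)|\le m$ for all $v\in X$.*

**4.2. Analysis of Refine.** We say that step 1 *errs* if it removes a vertex with $|M(a)|>m$ or keeps one with $|M(a)|<m/4$. Since $sm/n\ge32h$, the Chernoff bounds show that this happens with probability at most $n^{-8}$ for each vertex and round.

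Fix a round. Condition on the past and on which draws of step 1 are missing points. This determines $A$. Assume that step 1 did not err and that $A\ne\emptyset$. Each $\beta(a)$ is then uniform in $M(a)$ and independent of the pivots. Define

$$\Gamma(b)=\{a\in A: b\in M(a)\},\qquad \Phi=\sum_{a\in A}|M(a)|=\sum_{b\in X}|\Gamma(b)|\ge\frac{|A|m}{4}.$$

Call a pair $(a,b)$ with $a\in\Gamma(b)$ *good* if $P(b)$ is defined and

- (i) $d(a,b)\le d(\pi(b),b)$, and
- (ii) at most $k$ points $z\in C(b)$ satisfy $d(a,z)-d(a,b)>\ell(b,z)$.

CLAIM 4.2. *With probability at least $1/2$ over the pivots, there are at least $\Phi/2$ good pairs.*

*Proof.* Call $b$ *heavy* if $|\Gamma(b)|\ge\Phi/(4n)$. The other points account for at most $\Phi/4$ pairs.

For a heavy $b$, the expected number of pivot draws in $\Gamma(b)$ is at least $sm/(16n)\ge2h$. So $P(b)$ is defined except with probability $e^{-h/4}$. Given that it is defined, it consists of $h$ independent uniform elements of $\Gamma(b)$.

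Let $\psi$ be a fixed real function on $\Gamma(b)$. Except with probability $(11/12)^h\le n^{-8}$, the sample $P(b)$ contains one of the $\lceil|\Gamma(b)|/12\rceil$ elements with the largest values of $\psi$. In that case at most $|\Gamma(b)|/12$ elements have a value strictly above $\max_{P(b)}\psi$.

Apply this to $\psi(a)=d(a,b)$, and to $\psi(a)=d(a,z)-d(a,b)$ for every $z\in A$. These functions do not depend on the pivots. By a union bound, with probability at least $1/2$ the conclusion holds for all of them and all heavy $b$.

Then, for each heavy $b$, condition (i) fails for at most $|\Gamma(b)|/12$ vertices $a$. The inequality in (ii) holds for at most $2k|\Gamma(b)|/12$ pairs $(a,z)\in\Gamma(b)\times C(b)$, so (ii) fails for at most $|\Gamma(b)|/6$ vertices $a$. Heavy points therefore contribute at most $\Phi/4$ pairs that are not good. ∎

CLAIM 4.3. *Fix pivots for which there are at least $\Phi/2$ good pairs. Then step 4 decreases $\Phi$ by at least $\Phi/32$ in expectation.*

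*Proof.* Let $(a,b)$ be good. By (i), and because $b\in M(\pi(b))$,

$$d(\pi(b),a)\le d(\pi(b),b)+d(a,b)\le2d(\pi(b),b)<U(\pi(b)).$$

So $a\in K(b)$. If $a\in C(b)$, step 4 queries the pair and $b$ leaves $M(a)$.

Otherwise call the pair *deferred*. Then $|C(b)|=2k$, and every $z\in C(b)$ satisfies $\ell(b,z)\le\ell(b,a)\le d(a,b)$. By (ii), at least $k$ points $z\in C(b)$, all different from $a$, satisfy

$$d(a,z)\le d(a,b)+\ell(b,z)\le2d(a,b).$$

Consequently, if $\beta(a)=b$, the new radius of $a$ is at most $2d(a,b)$. Every $b'\in M(a)$ with $d(a,b')\ge d(a,b)$ then ceases to be missing.

Let $w_a$ be the number of deferred pairs $(a,b)$. If $\sum_a w_a\le\Phi/4$, at least $\Phi/4$ good pairs are queried and we are done.

Otherwise, order the deferred pairs of each $a$ by decreasing distance. The $i$th is selected by $\beta(a)$ with probability $1/|M(a)|$, and selecting it removes at least $i$ missing points. By the Cauchy–Schwarz inequality, the expected decrease is at least

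$$\sum_{a\in A}\frac{w_a^2}{2|M(a)|}\ge\frac{(\sum_a w_a)^2}{2\Phi}\ge\frac{\Phi}{32}.\qquad∎$$

*Proof of Lemma 4.1.* Each round makes $O(ns+nk)$ queries, which gives the query bound.

Let $\Phi_t$ be the value of $\sum_{a\in A}|M(a)|$ after round $t$. Set $\Phi_t=0$ if the algorithm has stopped or step 1 has erred by then. Removing vertices from $A$ cannot increase this sum, so the two claims give $\mathbf E[\Phi_t]\le\frac{63}{64}\mathbf E[\Phi_{t-1}]$. Hence $\mathbf E[\Phi_{4h}]\le n^2e^{-h/16}\le n^{-4}$.

Except with probability $n^{-4}+4hn^{-7}\le n^{-2}$, no error occurs and $\Phi_{4h}=0$. In that case every vertex still in $A$ has no missing point, and every removed vertex has at most $m$. ∎

**4.3. From missing points to cost.** A few missing points can still be expensive if the radius of a list is much larger than $f(v)$. The lists copied in step 3 of PointwiseLists handle this case.

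LEMMA 4.4. *With probability at least $1-2n^{-2}$, the output of* PointwiseLists *satisfies, for all $v$,*

$$\mathrm{cost}_H(v)\le\Big(2-\frac p2+\frac{16m}{k}\Big)\mathrm{cost}_G(v).$$

*Proof.* Fix $v$ and write $f=f(v)$ and $r_i=r_i(v)$. Let $\lambda_1\le\dots\le\lambda_k=U$ be the distances in its final list. We use three events.

- (a) $|M(v)|\le m$. This is given by Lemma 4.1.
- (b) $\lambda_i\le r_i+4f$ for all $i\le k$. At least $k/2$ points lie within $2f$ of $v$, and step 3 scans one of them except with probability $e^{-h/2}$. Lemma 2.1 then gives (b).
- (c) If $r_k\le16f$, the pairs $(v,u)$ with $u\in N(v)$ that are queried in step 2 have total length at least $pkf/2$. By the Chernoff bound this fails with probability at most $e^{-pk/128}\le n^{-6}$, because $pk\ge8h$.

With the stated probability all three hold for all $v$. We distinguish two cases.

*Case 1: $U\le16f$.* Then $r_k\le16f$. Let $Q$ be the set of points of $N(v)$ whose distance to $v$ was queried. The $|Q|$ smallest list entries sum to at most $\sum_{u\in Q}d(v,u)$, and each other entry is at most $U$. Every $u\in N(v)\setminus Q$ is either missing or satisfies $U\le2d(v,u)$. By (a) and (c),

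$$\mathrm{cost}_H(v)\le\sum_{u\in Q}d(v,u)+2\sum_{u\in N(v)\setminus Q}d(v,u)+mU\le2kf-\frac{pkf}{2}+16mf.$$

*Case 2: $U>16f$.* Let $t$ be the number of points of $N(v)$ within distance $8f$ of $v$. Since $8f<U/2$, by (a) some $t'\ge t-m$ of them are in the list. So $\sum_{i\le t'}\lambda_i\le\sum_{i\le t}r_i$. By (b), we have $\lambda_i\le12f$ for $t'<i\le t$, and $\lambda_i\le r_i+4f\le\frac32r_i$ for $i>t$. Thus

$$\mathrm{cost}_H(v)\le\tfrac32kf+12mf,$$

which suffices because $p<1$. ∎

**4.4. Proof of Theorem 1.2.** We choose the parameters as follows. If the chosen $p$ is at least $1$, the output is exact and the bounds hold trivially.

- If $\alpha\ge2+1/\sqrt k$, take $m=(\alpha-2)k/16$ and $p=8h/m$. The ratio in Lemma 4.4 is at most $\alpha$.
- Otherwise take $m=\sqrt k$ and $p=\max\{8h/\sqrt k,\,4(2-\alpha)\}$. Then $16m/k\le p/4$, and the ratio is at most $2-p/4\le\alpha$.

In both cases $p=O(\varphi_k(\alpha)\log n)$. Except with exponentially small probability, step 2 makes at most $pn^2$ queries. Step 3 makes $O(pn^2+nk)$. With Lemma 4.1, the total is $O((pn^2+nk)\log n)$.

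All the work is near-linear in this bound, apart from evaluating $\ell(b,z)$ for $z\in K(b)$. We show that $|K(b)|\le k^2$, which is trivial if $k^2\ge n$. Otherwise, step 2 of PointwiseLists queries in expectation $pk^2\ge8hk$ of the $k^2$ nearest neighbors of each $v$. Except with probability $ne^{-h}$, every $v$ therefore has $U(v)\le r_{k^2}(v)$ from the first update on. The open ball of radius $U(v)$ around $v$ then has at most $k^2$ points.

The evaluations thus take time $O(nk^2h)$ per round. The failure probabilities sum to less than $1/n$. ∎

## 5. Lower bound of $\Omega(n^2\max\{1/k,\,2-\alpha\})$ for the total cost: proof of Theorem 1.3.

In Sections 5 and 6 we assume $k\le n/1000$ and put $q=6k/n<1/64$. We run an algorithm on a random metric, and $T$ denotes its expected number of queries over the input and its coins. A lower bound on $T$ gives the same bound for some fixed input.

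**5.1. Every finite ratio needs $\Omega(n^2/k)$ queries.** Let $t=\lfloor n/(2k+2)\rfloor\ge n/(5k)$. Give each of $t$ labels to $k+1$ fixed points. Give each of the remaining points, of which there are at least $n/2$, an independent uniform label. Distinct points are at distance $1/(3\alpha nk)$ if their labels agree, and at distance $1$ otherwise.

Here $\alpha\,\mathrm{cost}(G)=1/3$. Under either version of total ratio $\alpha$, with probability at least $2/3$ all edges of $H$ join equal labels.

Fix a randomly labeled point $x$, all other labels, and the coins. Consider the execution in which every query involving $x$ is answered by $1$. Its first $\lfloor t/4\rfloor$ queries involving $x$, together with the first entry of $L(x)$, name at most $t/4+1\le t/3$ labels. If $x$ has none of these labels, then the true execution either makes more than $t/4$ queries involving $x$ or outputs an edge of length $1$.

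So $x$ is involved in more than $t/4$ queries with probability at least $1/3$. A query involves two points, and hence $2T\ge\frac n2\cdot\frac t{12}$. This gives $T=\Omega(n^2/k)$.

**5.2. Two auxiliary facts.** The first treats both versions of the guarantee at once. The second shows that guessing unqueried edges gains almost nothing.

OBSERVATION 5.1. *Suppose that for a fixed set $A\subseteq X$,*

$$\sum_{a\in A}\big(\mathrm{cost}_H(a)-\alpha\,\mathrm{cost}_G(a)\big)\ge\Lambda-Y,$$

*where $\Lambda>0$ is a number and $Y\ge0$ is a random variable with $\mathbf E[Y]\le\Lambda/2$. Then the algorithm does not have pointwise ratio $\alpha$. If $A=X$, it does not have total ratio $\alpha$ either.*

Indeed, the left side has positive expectation, and by Markov's inequality it is positive with probability at least $1/2$.

LEMMA 5.2. *Let $\xi_1,\dots,\xi_r$ be independent, with $\xi_i\le5$ and $\Pr[\xi_i>-1]\le1/64$. Then $\mathbf E[(\sum_i\xi_i)_+]\le1$.*

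*Proof.* We have $\mathbf E[2^{\xi_i}]\le\frac{32}{64}+\frac12=1$, and $x_+\le2^x$ for all real $x$. ∎

**5.3. Ratio $2-\delta$ needs $\Omega(\delta n^2)$ queries.** If $\delta<100/k$, the bound follows from Section 5.1. So let $100/k\le\delta\le1$, which implies $k\ge100$.

Given a partition $X=A\cup B$, the *random bipartite metric* is defined as follows. Points on the same side are at distance $2$. Each pair in $A\times B$ is independently *short*, with distance $1$, with probability $q$, and has distance $3$ otherwise. Every triangle has side lengths $(2,2,2)$ or $(2,x,y)$ with $x,y\in\{1,3\}$, so this is a metric.

Suppose that the side opposite to $v$ has at least $n/3$ points. Then $v$ lies in fewer than $k$ short pairs with probability at most $e^{-k/4}$, and so

$$\mathbf E[(\mathrm{cost}_G(v)-k)_+]\le2ke^{-k/4}\le1.\tag{5.1}$$

Take both sides of size at least $n/3$, and write

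$$2k-\mathrm{cost}_H(v)=\sum_{u\in L(v)}(2-d(v,u)).$$

Positive terms come only from queried short pairs and from unqueried pairs in $A\times B$. The algorithm finds at most $qT$ short pairs in expectation, and each contributes $1$ to at most two lists. Given the transcript, the unqueried pairs are still independent. By Lemma 5.2, the positive part of their contribution to one list has expectation at most $1$.

Thus $\mathrm{cost}(H)\ge2nk-Y_1$ and $\mathrm{cost}(G)\le nk+Y_2$, where $Y_1,Y_2\ge0$, $\mathbf E[Y_1]\le2qT+n$ and $\mathbf E[Y_2]\le n$. It follows that

$$\mathrm{cost}(H)-(2-\delta)\,\mathrm{cost}(G)\ge\delta nk-(Y_1+2Y_2).$$

If $T\le\delta n^2/48$, then $\mathbf E[Y_1+2Y_2]\le\delta nk/4+3n\le\delta nk/2$, and Observation 5.1 applies. This proves Theorem 1.3. ∎

*Remark.* In [3], estimation becomes much faster for small $k$ when an additive error of $\varepsilon\,\mathrm{mst}(X)$ is allowed, where $\mathrm{mst}(X)$ is the minimum spanning tree cost. This relaxation does not move the threshold for construction. In our instance $\mathrm{mst}(X)\le3n$, and $\delta nk/4+6n\le\delta nk/2$. So for $\delta\ge100/k$, the bound $\Omega(\delta n^2)$ survives an additive error of $\mathrm{mst}(X)$.

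## 6. Lower bound of $\Omega(\varphi_k(\alpha)n^2+nk)$ for the pointwise cost: proof of Theorem 1.4.

Pointwise ratio $\alpha$ implies total ratio $\alpha$, so Theorem 1.3 remains available. We need two further bounds.

LEMMA 6.1. *For $\varepsilon\ge1/\sqrt k$, pointwise ratio $2+\varepsilon$ requires $\Omega(n^2/(\varepsilon k))$ expected queries.*

LEMMA 6.2. *Pointwise ratio $5/2$ requires $\Omega(nk)$ expected queries.*

*Proof of Theorem 1.4.* Lemma 6.2 gives the term $nk$. For $\alpha\le2-1/\sqrt k$, the term $\varphi_k(\alpha)n^2$ comes from Theorem 1.3. For larger $\alpha$, it comes from Lemma 6.1 with $\varepsilon=\max\{\alpha-2,1/\sqrt k\}$. ∎

**6.1. Groups with hidden neighbors: proof of Lemma 6.1.** If $\varepsilon>1/100$, the bound follows from Section 5.1. So let $\varepsilon\le1/100$, which implies $k\ge10^4$. Put

$$m=\lceil20\varepsilon k\rceil,\qquad D=\lceil1/\varepsilon\rceil,\qquad t=\lfloor n/(8m)\rfloor.$$

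Then $2000\le m\le k/4$ and $t\ge500$. Since $\varepsilon^2k\ge1$, we also have $D\le2/\varepsilon\le m/10$.

*The instance.* Partition $X$ into three fixed sets. The set $A$ consists of $t$ groups of $D$ points. The set $C$ has $2mt$ points, each labeled with an independent uniformly random group. The remaining set $B$ has at least $n/2$ points. The distances are as follows.

| pair | distance |
|---|---|
| inside $B\cup C$ | $6$ |
| inside $A$ | $6$ within a group, $8$ otherwise |
| $a\in A$, $b\in B$ | $4$ independently with probability $q$, otherwise $9$ |
| $a\in A$, $c\in C$ | $3$ if $c$ is labeled with the group of $a$, otherwise $9$ |

Two sides of a triangle sum to at least $9$ unless both have length $3$ or $4$. In that case consider their common endpoint. If it lies in $A$ or in $C$, the third side has length $6$. If it lies in $B$, both sides have length $4$ and the third has length at most $8$. So $d$ is a metric.

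*The optimum.* Let $a\in A$. Except with probability $e^{-k/4}$, it has $k$ points at distance $4$. Except with probability $e^{-m/4}$, it has $m$ points at distance $3$. If both events hold, then $\mathrm{cost}_G(a)\le4k-m$. If only the first holds, the cost is at most $4k$, and it is always at most $9k$. Since $me^{-m/4}+6ke^{-k/4}\le1$,

$$\sum_{a\in A}\mathrm{cost}_G(a)\le(4k-m)|A|+Y_2,\qquad Y_2\ge0,\quad\mathbf E[Y_2]\le|A|.\tag{6.1}$$

*What the algorithm learns.* A query in $A\times C$ tests whether a point of $C$ has one particular label. We reveal the label of $c$ for free as soon as at least $t/2$ labels have been excluded for it. Call $c$ *exposed* once its label has been found by a query or revealed.

The labels and the distances in $A\times B$ are independent at the outset, and each answer depends on at most one of them. They therefore stay independent given the transcript. The label of an unexposed point is uniform over more than $t/2$ groups.

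So a query finds a new label with probability at most $2/t$. Each free label is preceded by at least $t/2$ queries between its point and $A$. In expectation, at most $4T/t$ points are exposed, and at most $qT$ pairs of length $4$ are found.

*The output.* For $a\in A$ write $8k-\mathrm{cost}_H(a)=\sum_{u\in L(a)}(8-d(a,u))$. Only four kinds of terms can be positive.

- The other members of the group of $a$ contribute at most $2D\le m/5$.
- A queried pair of length $4$ contributes $4$ to at most one list of $A$.
- An exposed point contributes $5$ to at most $D$ lists of $A$.
- Given the transcript, the terms for unqueried points of $B$ and unexposed points of $C$ in a single list satisfy the hypotheses of Lemma 5.2, because $q$ and $2/t$ are below $1/64$.

We have $4q=24k/n\le3k/(mt)\le D/t$. Hence

$$\sum_{a\in A}\mathrm{cost}_H(a)\ge\Big(8k-\frac m5\Big)|A|-Y_1,\qquad Y_1\ge0,\quad\mathbf E[Y_1]\le\frac{21DT}{t}+|A|.\tag{6.2}$$

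Finally, $(2+\varepsilon)(4k-m)\le8k-2m+m/5$. Combining (6.1) and (6.2) gives

$$\sum_{a\in A}\big(\mathrm{cost}_H(a)-(2+\varepsilon)\,\mathrm{cost}_G(a)\big)\ge m|A|-(Y_1+3Y_2).$$

Recall that $|A|=tD$. If $T\le mt^2/100$, then $\mathbf E[Y_1+3Y_2]\le(0.21m+4)|A|\le m|A|/2$. By Observation 5.1, pointwise ratio $2+\varepsilon$ requires

$$T>mt^2/100=\Omega(n^2/m)=\Omega(n^2/(\varepsilon k)).\qquad∎$$

**6.2. Proof of Lemma 6.2.** For $k<100$ we have $n^2/k\ge nk$, and Section 5.1 suffices. Otherwise use the random bipartite metric with $|A|=\lceil k/10\rceil$.

A vertex $a\in A$ has at most $k/10$ points at distance $2$. If its list contains $y_a$ short pairs, then $\mathrm{cost}_H(a)\ge2.9k-2y_a$. Counting queried and unqueried pairs separately gives $\mathbf E[\sum_a y_a]\le qT+qk|A|$. Together with (5.1), this yields

$$\sum_{a\in A}\big(\mathrm{cost}_H(a)-\tfrac52\,\mathrm{cost}_G(a)\big)\ge0.4k|A|-Y,$$

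where $Y\ge0$ and $\mathbf E[Y]\le2qT+2qk|A|+\frac52|A|$. If $T\le n|A|/100$, then

$$\mathbf E[Y]\le(0.12+0.012+0.025)\,k|A|<0.2k|A|.$$

By Observation 5.1, pointwise ratio $5/2$ requires $T>nk/1000$. ∎

## Appendix A. Proof of Lemma 3.2.

We repeatedly halve the point set inside small blocks, following a scheme that is standard in selection and streaming clustering [7, 13].

Let $s=\lceil2n\log_2(k+1)/k\rceil$ and $X_0=X$. While $|X_i|>s$, form $X_{i+1}$ as follows. Split $X_i$ into $\lceil|X_i|/s\rceil$ blocks of size at most $s$. In each block, while at least two points remain, take any remaining point $u$ and the nearest other remaining point $u'$. Delete both, and put $u'$ into $X_{i+1}$. Discard any leftover point. Let $S_0=X_t$ be the final set.

We have $|X_i|\le n/2^i$, so the total time is $O(ns)$, and $|S_0|\le s$. If $t=0$ there is nothing more to prove. Otherwise $n/2^{t-1}>s\ge2n/k$, which gives $t<\log_2k$.

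Fix $v$. Call a point of $X_i$ *near* if it lies within $3^ir_k(v)$ of $v$, and let $y_i$ be the number of near points of $X_i$. Then $y_0\ge k+1$.

Consider a pair $(u,u')$ formed in $X_i$. If $u'$ is near, it is also near in $X_{i+1}$. If $u$ is near and another near point remains in its block, then $d(u,u')\le2\cdot3^ir_k(v)$, and again $u'$ is near in $X_{i+1}$. So in each block, all near points but at most one belong to pairs whose survivor is near.

There are at most $2n/(2^is)$ blocks. Hence $2y_{i+1}\ge y_i-2n/(2^is)$, and by induction

$$2^ty_t\ge k+1-\frac{2nt}{s}\ge1.$$

Thus $S_0$ contains a point within $3^tr_k(v)\le k^2r_k(v)$ of $v$. ∎
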